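# Covering triadic data by dense triclusters: tight hardness of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** A tricluster is ρ-dense if at least a fraction ρ of its cells belongs to a given ternary relation. Selecting a smallest cover from a given list of triclusters is known to be NP-complete. We determine how well a smallest cover by arbitrary ρ-dense triclusters can be approximated. For $n^{-2}\le\rho\le1$, every $n\times n\times n$ relation has an easily computed cover of size at most $16\rho n^2$. We prove that no polynomial-time algorithm achieves the ratio $\rho n^{2-\varepsilon}$ unless NP ⊆ BPP. This holds for every constant $0<\rho<1$ and for thresholds as small as $n^{-\beta}$ with fixed $\beta<2$, even if only a fixed fraction of the triples must be covered. Under the randomized Exponential Time Hypothesis we also show, for constant $0<\rho<1$, that relations covered by four dense triclusters cannot be distinguished in polynomial time from relations that need $n^{1-\varepsilon}$.

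**Keywords** Triclustering · Triadic data · Tricluster cover · Hardness of approximation · Probabilistically checkable proofs

## 1 Introduction and related work

Many datasets record a relation among three sets, such as users, tags and resources. A natural summary of such a relation is a short list of cuboids that together contain its triples. Triadic Formal Concept Analysis uses triconcepts, the maximal cuboids lying wholly inside the relation (Lehmann and Wille 1995). Triclustering tolerates missing triples and asks only that each cuboid be sufficiently dense (Mirkin and Kramarenko 2011).

Ignatov et al. (2015) posed the search for a good summary as an optimization problem with a density threshold and a coverage level. They distinguished two approaches: to optimize directly, or to generate a list of triclusters and then select from it. Their Theorem 1 states that selecting a smallest cover from a list is NP-complete. This selection is a set cover problem, so the greedy algorithm loses only a logarithmic factor. Their theorem therefore leaves open whether a nearly optimal summary can be found efficiently.

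The closest published lower bounds concern density one, where the optimum is the Boolean rank. Computing it is NP-hard for three-way data (Miettinen 2011; Belohlávek et al. 2013). For matrices it is hard to approximate within $n^{1-\varepsilon}$ (Chalermsook et al. 2014; see the survey of Parnas 2026). These results do not apply to a threshold below one, because a relation of large Boolean rank may form a single dense tricluster.

This paper treats thresholds $\rho$ bounded away from one. There are two main results, both proved by randomized reductions.

1. **The approximation ratio.** A very simple algorithm has ratio $16\rho n^2$. If $\rho\ge n^{-\beta}$ for a fixed $\beta<2$, the ratio $\rho n^{2-\varepsilon}$ is unattainable unless NP ⊆ BPP (Theorem 1). Under the same assumption, every polynomial-time generator of triclusters loses such a factor on some inputs, however well one selects from its output.
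2. **A bounded optimum.** If $\rho\ge1/n$ and the randomized Exponential Time Hypothesis holds, an optimum of at most four cannot be told from an optimum of $n^{1-o(1)}$ (Theorem 2). At density one, in contrast, a bounded optimum can be computed in polynomial time.

Theorem 1 needs a gap problem of the balanced biclique type. Published hardness results for that problem use stronger hypotheses (Khot 2006; Manurangsi 2018), so we prove the required statement here. Its algebraic ingredient, minors that are affine along directions obtained from an algebraic curve, is due to Mao (2026), who used it to build high-dimensional expanders. Theorem 2 rests on a reduction of Barak et al. (2012), which builds on Harrow and Montanaro (2013). Other borrowed ideas are credited where they occur.

Section 2 gives the definitions, the simple algorithm and a sampling lemma. Section 3 constructs a proof system, and Section 4 turns it into a gap problem for bipartite graphs. Section 5 proves the two theorems. Section 6 concludes.

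## 2 Triadic contexts and their covers

### 2.1 Basic notions

A *triadic context of size $n$* is a tuple $\mathbb K=(G,M,B,I)$ with $|G|=|M|=|B|=n$ and $I\subseteq G\times M\times B$. We call $G,M,B$ its *modes* and the members of $G\times M\times B$ its *cells*.

**Definition 1** A *tricluster* is a product $T=X\times Y\times Z$ of nonempty subsets of the modes, called its *sides*. Its *volume* is $|T|$ and its *density* is $|I\cap T|/|T|$. It is *$\rho$-dense* if its density is at least $\rho$.

**Definition 2** For $0<\alpha\le1$, let $\mathrm{opt}_\alpha(\mathbb K,\rho)$ be the least number of $\rho$-dense triclusters whose union contains at least $\alpha|I|$ triples of $I$.

As in Theorem 1 of Ignatov et al. (2015), only the number of triclusters is minimized. An *admissible threshold* is a positive rational-valued function $\rho=\rho(n)$, computable in time polynomial in $n$, with $\rho(n)\le\rho_0$ for a rational constant $\rho_0<1$. The uniform probability measure on a finite set or multiset is denoted by $\mu$.

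### 2.2 A simple cover

**Proposition 1** *If $n^{-2}\le\rho\le1$, a cover of $I$ by at most $16\rho n^2$ triclusters, all $\rho$-dense, can be found in polynomial time.*

*Proof* Put $b=\lfloor\rho^{-1/2}\rfloor$. Split each of $M$ and $B$ into at most $2n/b\le4n\sqrt\rho$ blocks of size at most $b$. For blocks $Y$ and $Z$, let $X$ consist of the objects that occur in a triple of $I\cap(G\times Y\times Z)$. If $X$ is nonempty, then $X\times Y\times Z$ has density at least $b^{-2}\ge\rho$. □

### 2.3 Contexts with prescribed expected densities

Let $p$ assign to each cell a number in $[\rho/2,\min(1,2\rho)]$, and let $p(T)$ be its mean over $T$. A context *drawn from $p$* contains each cell independently with the assigned probability.

**Lemma 1** *Let $0<\theta\le1/4$ and $20n/(\theta^2\rho)\le v\le n^3$. With probability tending to one as $n\to\infty$, a context drawn from $p$ has the following properties.*

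*(a) Every tricluster $T$ with $|T|\ge v$ has density within $\theta\rho$ of $p(T)$.*

*(b) If $p(T)\le(1-3\theta)\rho$ whenever $|T|\ge v$, then $\mathrm{opt}_\alpha(\mathbb K,(1-\theta)\rho)\ge\alpha n^3/(18v)$.*

*Proof* By Bernstein's inequality, a given $T$ violates (a) with probability at most $2\exp(-\theta^2\rho|T|/5)\le2e^{-4n}$. There are at most $8^n$ triclusters, which proves (a).

Assume (a) and the hypothesis of (b). A $(1-\theta)\rho$-dense tricluster then has volume below $v$. Adding one element at a time, enlarge it to a volume between $v$ and $2v$. By (a), it contains at most $9\rho v/2$ triples of $I$. Again by (a), $|I|\ge\rho n^3/4$. □

## 3 A proof system of low degree on expanding lines

Fix $\ell=2^{40}$, $q=\ell^2$, $F=\mathbb F_q$ and $\lambda=40/\ell$. Note that $F$ has characteristic two.

### 3.1 Directions and minors

We use the following result of Garcia and Stichtenoth (1996) and Shum et al. (2001).

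**Fact 1** *For $\kappa=\ell,\ell^2,\dots$ there is a function field over $F$ of genus at most $\kappa$ with a rational place $P_\infty$ and $\nu=(\ell-1)\kappa$ further rational places. A generator matrix of the code obtained by evaluating $L(2\kappa P_\infty)$ at these $\nu$ places is computable in time polynomial in $\kappa$.*

By the Riemann–Roch theorem this code has a subcode of dimension $\kappa$. Let $b_1,\dots,b_\nu\in F^\kappa$ be the columns of a systematic generator matrix of the subcode, ordered so that $b_1,\dots,b_\kappa$ is the standard basis. A form of degree $j$ evaluated on the columns comes from a function in $L(2j\kappa P_\infty)$. Hence it vanishes on all columns or on at most $2j\kappa$ of them.

Put $v_P=b_Pb_P^{\mathsf T}$. Let $E_0$ be the span of these matrices, and let $E=E_0^3$. Define the multiset of *directions*
$$U=\{(t_1v_P,t_2v_P,t_3v_P):1\le P\le\nu,\ t_1,t_2,t_3\in F\}.$$
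Let $U_1$ be its part with $t_2=t_3=0$. Let $C_j$ be the space of restrictions to $U$ of polynomials on $E$ of degree at most $j$. The dimensions of $E$ and $C_j$ are $O(\kappa)$.

**Definition 3** For $0\in U'\subseteq U$, let $\mathcal P_j(U')$ consist of the functions $h:E\to F$ such that, for every $z\in E$, the map $u\mapsto h(z+u)$ agrees on $U'$ with a member of $C_j$.

These spaces are translation invariant, and $\mathcal P_i(U')\mathcal P_j(U')\subseteq\mathcal P_{i+j}(U')$.

For $S\subseteq[\kappa]$ and $x\in E_0$, let $\varphi_S(x)$ be the principal minor of $x$ on $S$. The space $E_0$ contains all diagonal matrices, so the functions $\varphi_S$ are linearly independent. For a matrix $u$ of rank at most one,
$$\det(x+u)=\det x+\operatorname{tr}(\operatorname{adj}(x)u).$$
Thus $\varphi_S$, applied to any one of the three components of $E$, belongs to $\mathcal P_1(U)$. This is the form in which we use the idea of Mao (2026).

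**Lemma 2**

*(a) A nonzero member of $C_7$ vanishes on at most a fraction $\lambda$ of $U$. The same holds on $U_1$ for nonzero restrictions to $U_1$.*

*(b) If $S\subseteq E$ is nonempty, then $\Pr_{z\in S,\,u\in U}[z+u\in S]\le\mu(S)+\lambda$.*

*(c) If $0\in U'$ and $\mu(U')\ge0.99$, a nonzero member of $\mathcal P_7(U')$ is nonzero on more than half of $E$.*

*Proof* (a) Expand the function as a polynomial in $t_1,t_2,t_3$. Its coefficients are forms of degree at most 14 in $b_P$. One of them does not vanish on all columns, so it vanishes for at most a fraction $28/(\ell-1)$ of the $P$. For each remaining $P$, the polynomial vanishes with probability at most $7/q$. The sum of these bounds is below $\lambda$. The argument for $U_1$ is identical.

(b) The eigenvalue of the walk $z\mapsto z+u$ that belongs to a linear form $\xi$ on $E$ is the fraction of $P$ for which $\xi$ vanishes on $(Fv_P)^3$. Since $U$ spans $E$, part (a) bounds this by $\lambda$ when $\xi\ne0$. Now expand the indicator of $S$ in characters.

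(c) If $h(z)\ne0$, the corresponding member of $C_7$ is nonzero at $0$. Hence $h(z+u)\neq0$ for at least a fraction $0.99-\lambda$ of the directions. Apply (b) to the support of $h$. □

### 3.2 Gluing local views

Let $C=C_4$ and let $W$ be a finite-dimensional space over $F$. A *view* is an element of $W\otimes C^{\otimes3}$ that is symmetric as a function $U^3\to W$. Given a view $H_z$ for each $z\in E$, put
$$D_u(z)=H_z(u,\cdot,\cdot)-H_{z+u}(0,\cdot,\cdot).$$
Call the pair $(z,u)$ *bad* if $D_u(z)\ne0$ or $D_u(z+u)\ne0$. Substitution and symmetry show that
$$D_v(z)=D_v(z+u)=0\quad\Longrightarrow\quad D_u(z)(v,\cdot)=D_u(z+v)(0,\cdot).\tag{1}$$

The next proof combines propagation along parallel edges (Dinur et al. 2022) with gluing in a threefold product code (Ben-Sasson and Sudan 2006).

**Lemma 3** *Suppose that at most a fraction $\varepsilon\le10^{-4}$ of the pairs is bad. Then there are $U'\ni0$ with $\mu(U')\ge1-\sqrt\varepsilon$ and $g:E\to W$, with all coordinates in $\mathcal P_4(U')$, such that $g(z)=H_z(0,0,0)$ outside a set of measure $20\varepsilon$.*

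*Proof* Let $U'$ consist of the directions that are bad for at most a fraction $\sqrt\varepsilon$ of the points. It contains $0$ and has measure at least $1-\sqrt\varepsilon$. We maintain a set $Q\subseteq E$ and write $U_z=\{u\in U':z+u\in Q\}$.

*Step 1: pruning.* Start with $Q=E$. Repeatedly delete a point $z$ for which more than a tenth of the directions are bad at $z$ or lie outside $U_z$. While the deleted set $S$ has measure in $(0,0.02]$, averaging over $S$ and Lemma 2(b) give
$$0.1<\varepsilon/\mu(S)+0.01+0.02+\lambda,$$
so $\mu(S)<20\varepsilon$. One deletion adds only $1/|E|$ to the measure. The process therefore stops with $\mu(S)\le20\varepsilon$.

*Step 2: exactness on $Q$.* Fix $u\in U'$ and let
$$S_u=\{z\in Q:z+u\in Q,\ D_u(z)\ne0\}.$$
Take $z\in S_u$. For at least $0.8$ of the directions $v$, neither $(z,v)$ nor $(z+u,v)$ is bad, and both $z+v$ and $z+u+v$ lie in $Q$. For at least $1-\lambda$ of them, $D_u(z)(v,\cdot)\ne0$. By (1), $z+v\in S_u$ for at least $0.79$ of the directions. Lemma 2(b) would give $\mu(S_u)\ge0.78$, contrary to $u\in U'$. So $S_u$ is empty, and
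$$\mu(U_z)\ge0.9\quad\text{and}\quad D_u(z)=0\qquad(z\in Q,\ u\in U_z).\tag{2}$$

*Step 3: extension.* We enlarge $Q$ while preserving (2). If $Q\ne E$, Lemma 2(b) supplies $z\notin Q$ with $\mu(U_z)\ge0.9$. For $u\in U_z$ put $\Gamma(u,v,w)=H_{z+u}(0,v,w)$. This is symmetric in $v,w$.

If $u,v\in U_z$ and $z+u+v\in Q$, then (2) gives
$$\Gamma(u,v,\cdot)=H_{z+u+v}(0,0,\cdot)=\Gamma(v,u,\cdot).$$
For arbitrary $u,v\in U_z$ and $w\in U_z\cap U_{z+u}\cap U_{z+v}$, it follows that
$$\Gamma(u,v,w)=\Gamma(w,u,v)=\Gamma(w,v,u)=\Gamma(v,u,w).$$
These $w$ have measure at least $0.7$. By Lemma 2(a), the two outer terms agree for all $w$.

Thus $\Gamma$ is symmetric on $U_z^3$, and in each variable it belongs to $W\otimes C|_{U_z}$. Restriction to $U_z$ is injective on $C$, so $\Gamma$ extends from $U_z^3$ to a unique view. Replace $H_z$ by this view. Then $D_u(z)=0$ for all $u\in U_z$.

For $u\in U_z$ and $v\in U_z\cap U_{z+u}$, statements (1) and (2) give
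$$D_u(z+u)(v,\cdot)=D_u(z+u+v)(0,\cdot)=0.$$
Hence $D_u(z+u)=0$ by Lemma 2(a), and $z$ can be added to $Q$.

When $Q=E$, put $g(z)=H_z(0,0,0)$. Then $g(z+u)=H_z(u,0,0)$ for all $z$ and all $u\in U'$. Only the views of deleted points were changed. □

### 3.3 The verifier

Solvability of a system of quadratic equations over $\mathbb F_2$ is NP-complete (Garey and Johnson 1979).

**Proposition 2** *There is a rational constant $\varepsilon_0\in(0,1)$ with the following property. From such a system one can construct, in polynomial time, a space $E$ as above, a nonzero space $E'$ and a verifier for tables $\Pi:E\times E'\to F$. The table and the list of random choices have polynomial size. The verifier makes a bounded number of nonadaptive queries, each uniformly distributed.*

*(a) If the system is solvable, some table is always accepted and has degree at most 8 on every line with direction in $U\times E'$.*

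*(b) Otherwise every table is rejected with probability at least $\varepsilon_0$.*

*Proof* We use the linearization and Hadamard encoding of Arora et al. (1998), together with a form of sum-checking (Lund et al. 1992).

*Linearization.* Let the unknowns be $\xi_1,\dots,\xi_r$ and put $\xi_0=1$. Replace each product $\xi_i\xi_j$ by the entry $\Xi_{ij}$ of a symmetric matrix over $F$, and add the equations $\Xi_{00}=1$ and $\Xi_{ii}=\Xi_{0i}$. The resulting affine space $\mathcal A$ contains a matrix of rank one exactly when the system is solvable. If $\mathcal A$ is empty, the verifier always rejects.

Choose the least allowed $\kappa$ with $\binom{\kappa}{\kappa/2}\ge(r+1)^2$, so that $\kappa=O(\log r)$. Write
$$\mathcal A=\Xi_*+\operatorname{span}\{\Xi_S:S\subseteq[\kappa],\ |S|=\kappa/2\},$$
where some $\Xi_S$ may be zero. Let $\varphi$ be a vector of $r+1$ distinct principal minors, and put $\Xi[y,y']=\varphi(y)^{\mathsf T}\Xi\,\varphi(y')$. Let $V$ be the span of the functions $\Xi_S[\cdot,\cdot]$. For $z=(x,y,y')\in E$ define
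$$A(z)=\sum_S\varphi_{[\kappa]\setminus S}(x)\,\Xi_S[y,y'].$$
Then $A\in\mathcal P_3(U)$.

For $i\le\kappa$ put $u_i=(v_i,0,0)$, and let $\psi_i(u)$ be the $(i,i)$ entry of the first component of $u$. Thus $\psi_i(u_j)=\delta_{ij}$.

*The intended table.* Suppose that $\Xi_*+\sum_S\sigma_S\Xi_S$ has rank one. Put
$$f(z)=\sum_S\sigma_S\varphi_S(x),\qquad s_0=fA,\qquad s_i(z)=s_{i-1}(z+u_i)-s_{i-1}(z).$$
The $\kappa$ successive differences annihilate every monomial of degree $\kappa$ in the entries of $x$, except $x_{11}\cdots x_{\kappa\kappa}$, which they send to 1. The coefficient of this monomial in $\varphi_S\varphi_{[\kappa]\setminus S'}$ is $\delta_{SS'}$. Hence
$$s_\kappa(z)=\sum_S\sigma_S\Xi_S[y,y'].$$
The functions $f$ and $s_i$ lie in $\mathcal P_4(U)$. Define $h_z\in C_5$ by
$$h_z(u)=\sum_{i=1}^\kappa\psi_i(u)\bigl(s_{i-1}(z+u)-s_{i-1}(z)\bigr).\tag{3}$$

Put $W=F\times F\times C_5$ and $g(z)=(f(z),s_0(z),h_z)$. We have $s_i(z)=h_z(u_i)$ for $i\ge1$. For an arbitrary map $g:E\to W$, we use these same formulas to define $f$, $h_z$ and $s_i$.

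The coordinates of the intended $g$ lie in $\mathcal P_4(U)$. Therefore $H_z(u,v,w)=g(z+u+v+w)$ is a view. Put $E'=W^*\times(C^*)^3$, a space of dimension $O(\kappa)$, and
$$\Pi(z;a,c_1,c_2,c_3)=\langle H_z,\ a\otimes c_1\otimes c_2\otimes c_3\rangle.$$
For $u\in U$, the view $H_{z+tu}$ has degree at most 4 in $t$. This gives the degree bound in (a).

*The tests.* At a random $z$, the verifier tests that $\Pi(z;\cdot)$ is additive in each of its four arguments and commutes with a random nonzero scalar in each of them. Whenever it later needs a value of this form, it splits each argument into two uniformly distributed summands and adds 16 entries. It tests an equation between tensors by applying a random product functional.

Reading $g(z)$ as $H_z(0,0,0)$, it checks the following, with all variables chosen at random.

1. $H_z$ is symmetric, and $D_u(z)=0$.
2. $f(z)=f(z+(0,y,y'))$, and $s_0(z)=f(z)A(z)$.
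3. Equation (3) holds at $(z,u)$. This needs one linear functional of $g(z)$ and one of $g(z+u)$.
4. The $2\times2$ matrix with entries $\Xi_*[y_i,y_j']+s_\kappa(x,y_i,y_j')$ is singular.

The intended table passes every test.

*Soundness.* Suppose that a table is rejected with probability at most $\varepsilon$. In the rest of this proof, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in the input.

A map between finite abelian groups that is additive on all but $o(1)$ of the pairs is within $o(1)$ of a homomorphism (Blum et al. 1993). Apply this in the first argument of $\Pi(z;\cdot)$. Distinct homomorphisms differ on at least half of their domain. So the resulting homomorphism, as a function of the other arguments, is again additive in each of them with probability $1-o(1)$. By induction, $\Pi(z;\cdot)$ is within $o(1)$ of a multi-additive map for all but $o(1)$ of the $z$.

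A nonzero map that is additive in each of at most four arguments is nonzero with probability at least $1/16$. The scalar and symmetry tests therefore show that, for all but $o(1)$ of the $z$, the multi-additive map is given by a view $H_z$. Put $H_z=0$ elsewhere. Since all queries are uniform, the values computed by the verifier agree with these views with probability $1-o(1)$. By test 1, only $o(1)$ of the pairs $(z,u)$ are bad.

Lemma 3 now provides $U'$ of measure $1-o(1)$ and a map $g$, with coordinates in $\mathcal P_4(U')$, that passes tests 2–4 with probability $1-o(1)$. Lemma 2(c) makes three of these identities exact.

- We have $s_0=fA$ everywhere, because $s_0-fA\in\mathcal P_7(U')$.
- The function $f$ is invariant under more than half of the translations $(0,y,y')$. These translations form a subgroup, so $f$ depends only on $x$.
- For $u$ in a set $U''$ of measure $1-o(1)$, equation (3) holds at every $z$.

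The first two statements give $s_0(x,\cdot,\cdot)\in V$ for every $x$.

Let $c_{z,i}\in C$ agree with $u\mapsto s_i(z+u)$ on $U'$. The words $h_z$ and $\sum_i\psi_i\cdot(c_{z,i-1}-s_{i-1}(z))$ of $C_5$ agree on $U'\cap U''$, so they are equal. Evaluation at $u_i$ gives
$$s_i(z)=c_{z,i-1}(u_i)-s_{i-1}(z).$$
Since $\mu(U_1)=q^{-2}$ is a constant, $U'$ contains most of $U_1$ when $\varepsilon$ is small. By Lemma 2(a), a word of $C$ that vanishes on $U'\cap U_1$ also vanishes at $u_i$. Evaluation at $u_i$ is thus a fixed linear combination of evaluations on $U'\cap U_1$. It follows that $s_i$ is a linear combination of translates of $s_{i-1}$ in the variable $x$ alone. By induction, $s_\kappa(x,\cdot,\cdot)\in V$ for every $x$.

Fix $x$ for which test 4 fails with probability below $1/16$. The tested matrix is $(\Xi[y_i,y'_j])$ for some $\Xi\in\mathcal A$. If $\Xi$ had rank at least two, the tested determinant would be a nonzero multilinear form in $\varphi(y_1),\varphi(y_2),\varphi(y_1'),\varphi(y_2')$. By Lemma 2(c), a nonzero linear form in $\varphi(y)$ is nonzero with probability above $1/2$. Substituting one argument at a time, we see that the test would fail with probability at least $1/16$. Hence $\Xi$ has rank one, and the system is solvable. □

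## 4 Holes in bipartite graphs

**Definition 4** An *$(a,b)$-hole* of a bipartite graph with sides $L,R$ is a pair of subsets of $L$ and $R$, of measures at least $a$ and $b$, with no edge between them. The problem $\mathrm{Gap}(a,b;a',b')$ is to distinguish graphs that have an $(a,b)$-hole from graphs that have no $(a',b')$-hole.

### 4.1 Parity checks

Call the members of $\Omega=(E\times E')\times F$ *bits*. A table $\Pi$ gives the bit $(p,c)$ the value $\operatorname{Tr}(c\,\Pi(p))\in\mathbb F_2$.

To draw a *parity check*, choose uniformly a point $p\in E\times E'$, a direction $d\in U\times(E'\setminus\{0\})$ and distinct $t_1,\dots,t_{27}\in F$. Then choose $(c_1,\dots,c_{27})$ uniformly subject to $\sum_ic_iw(t_i)=0$ for all polynomials $w$ of degree at most 8. The check consists of the bits $\omega_i=(p_i,c_i)$, where $p_i=p+t_id$.

These 27 bits are distinct and each is uniform on $\Omega$. Their values sum to zero for the table of Proposition 2(a). The use of such checks to obtain mixing follows Khot (2006).

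**Lemma 4** *Let $o:\Omega\to[-1,1]$, $m=\mathbb E\,o$ and $\delta=\mathbb E|o|$. If $J\subsetneq[27]$ and $|J|\ge2$, then*
$$\Bigl|\mathbb E\prod_{i\in J}o(\omega_i)\Bigr|\le m^2+2\lambda\delta.$$

*Proof* Write $o(p,c)=\sum_{a\in F}\hat o_p(a)(-1)^{\operatorname{Tr}(ac)}$. Averaging the product over the $c_i$ gives
$$\sum_w\prod_{i\in J}\hat o_{p_i}(w(t_i)),$$
where $w$ runs over the polynomials of degree at most 8 that vanish at every $t_j$ with $j\notin J$.

Nonzero $w$ occur only if $|J|\ge19$. Fix $p$, $d$ and the $t_i$ with $i\in J$. A given nonzero $w$ then occurs with probability at most $8/(q-27)$. Choose disjoint sets $J_1,J_2\subseteq J$ of size 9. By Cauchy–Schwarz, interpolation and Parseval's identity,
$$\sum_{\deg w\le8}\ \prod_{i\in J}|\hat o_{p_i}(w(t_i))|\le\prod_{i\in J_1\cup J_2}\|o(p_i,\cdot)\|_2.$$
Keeping only two factors shows that the right side has expectation at most $\mathbb E\,o^2\le\delta$. The nonzero $w$ thus contribute at most $8\delta/(q-27)$.

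The term $w=0$ is $\mathbb E\prod_{i\in J}\hat o_{p_i}(0)$. For any fixed $t_i$, distinct or not, this expectation has absolute value at most $\delta$. Making the $t_i$ independent therefore changes it by at most $27^2\delta/q$. It then equals $\mathbb E\,\gamma^{|J|}$, where $\gamma$ is the mean of $p'\mapsto\hat o_{p'}(0)$ over the line $p+Fd$.

A nonzero linear form on $E\times E'$ vanishes at $d$ with probability at most $\lambda$. Indeed, the probability is at most $2/q$ if the form involves $E'$, and Lemma 2(a) applies otherwise. Expansion in characters gives
$$|\mathbb E\,\gamma^{|J|}|\le\mathbb E\,\gamma^2\le m^2+\lambda\delta.$$
The two earlier errors total less than $\lambda\delta$. □

### 4.2 A constant gap

**Lemma 5** *There are constants $0<s<c<1$ for which $\mathrm{Gap}(c,c;s,s)$ is NP-hard.*

*Proof* We use a bipartite form of the graph of Feige et al. (1996). Consider three kinds of *trials*.

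1. Read one uniform bit and accept.
2. Read a parity check and accept if the values sum to zero.
3. Run the verifier of Proposition 2. Recover each symbol $\Pi(p)$ from the bits $(p,c')$, where $c'$ runs over a fixed basis of $F$ over $\mathbb F_2$.

Let $k_0$ bound the number of bits in a trial. Put
$$k_1=2^{k_0}k_0q,\qquad w_2=2^{-58},\qquad w_3=\frac{w_2}{4k_1},\qquad \tau=\frac{w_3\varepsilon_0}{2},\qquad \Lambda=1+w_2+w_3.$$
Give the three kinds total weights $1,w_2,w_3$. These weights can be realized by repeating trials polynomially many times.

Each side of the graph has $2^{k_0}$ vertices per trial, each carrying the weight of the trial. There is one vertex for every accepted assignment to the bits of the trial. The other vertices are dummies, adjacent to the whole opposite side. Two assignments on opposite sides are adjacent if they disagree on a bit.

For a solvable system, the table of Proposition 2(a) selects one vertex per trial on each side. This is a hole with both weights equal to $\Lambda$.

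Now let the system be unsolvable, and suppose that a hole has both weights at least $\Lambda-\tau$. It contains no dummies. If a bit is assigned on both sides of the hole, all its assigned values coincide, and we put $o=0$ on it. Put $o=1$ on the bits assigned only on the left, and $o=-1$ on the rest. Define $m$ and $\delta$ as in Lemma 4.

Call an accepted assignment *left-available* if it involves no bit with $o=-1$ and takes the common value on each bit with $o=0$. Define *right-available* in the same way, with $o=1$ excluded. Every vertex of the hole is available on its side. We bound the expected number of available assignments for each kind of trial.

For the first kind the expectations are $1+m$ and $1-m$.

For the third kind, extend the common values arbitrarily to all bits. This defines a table, which is accepted with probability at most $1-\varepsilon_0$. A trial meets a bit with $o\ne0$ with probability at most $k_0q\delta$. So each side has expectation at most $1-\varepsilon_0+k_1\delta$.

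Considering the side that receives $1-|m|$ from the first kind, we obtain
$$|m|\le2^{27}w_2+(1+k_1)w_3+\tau\le2^{-29}.$$
Since also $|m|\le\delta$, we have $2^{27}m^2\le\delta/4$.

For a parity check, let $e$ be the indicator that $o$ vanishes on all its bits. Then $\mathbb E\,e\le1-\delta$. The numbers of left-available and right-available assignments are at most $\frac12\prod_i(1\pm o(\omega_i))+\frac e2$. Their sum is at most
$$1+e+\sum_{J\ne\emptyset,\ |J|\text{ even}}\ \prod_{i\in J}o(\omega_i).$$
As 27 is odd, each such $J$ is a proper subset of $[27]$. By Lemma 4 the expectation is at most
$$2-\delta+2^{27}(m^2+2\lambda\delta)\le2-\delta/2.$$

The two weights of the hole therefore sum to at most
$$2+w_2(2-\delta/2)+2w_3(1-\varepsilon_0+k_1\delta)=2\Lambda-4\tau,$$
a contradiction. Take $c=2^{-k_0}$ and $s=c(1-\tau/\Lambda)$. □

### 4.3 Amplification

**Lemma 6** *Let $0<a'<a''<1$, $0<b'<b$ and $\varepsilon>0$ be constants. For some constant $k\ge1$, the problem $\mathrm{Gap}(a,b;a',b')$ reduces in polynomial time to $\mathrm{Gap}(a^k,1-\varepsilon;(a'')^k,\varepsilon)$.*

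*Proof* Fix a rational $\zeta\in(b',b)$. Choose $r$ so that
$$\Pr[\mathrm{Bin}(r,b)\ge\zeta r]\ge1-\varepsilon,\qquad\Pr[\mathrm{Bin}(r,b')\ge\zeta r]<\varepsilon.$$
Put $\pi(k,j)=\Pr[\mathrm{Bin}(k,1-a')<j]$. Since $\pi(k,r)\le(k+1)^r(a')^{k-r}$, we can choose $k$ with $\pi(k,r)<(a'')^k$.

The new sides are $L^k$ and $R^r$. An entry of $y\in R^r$ is *free* for $x\in L^k$ if it is adjacent to no entry of $x$. Join $x$ and $y$ when fewer than $\zeta r$ entries of $y$ are free.

Given an $(a,b)$-hole $(X,Y)$, take $X^k$ and the tuples with at least $\zeta r$ entries in $Y$. They form an $(a^k,1-\varepsilon)$-hole.

Suppose now that there is no $(a',b')$-hole. We use a weighted form of the counting argument for Littlestone dimension (Ben-David et al. 2009). For $X\subseteq L^i$ and $x_1\in L$, let $X_{x_1}\subseteq L^{i-1}$ be the section with first entry $x_1$. Call $X$ *0-deep* if it is nonempty. For $j\ge1$, call it *$j$-deep* if $i\ge1$ and one of the following holds:

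- some section is $j$-deep;
- the $x_1$ with a $(j-1)$-deep section form a set of measure at least $a'$.

A set that is not $j$-deep has measure at most $\pi(i,j)$. This is clear for $i=0$ or $j=0$. In general it follows by induction from
$$\pi(i,j)=a'\pi(i-1,j)+(1-a')\pi(i-1,j-1).$$

If $X$ is $j$-deep, there is a map $y\mapsto x(y)$ from $R^j$ to $X$ such that the number of free entries of a uniform $y$ is stochastically dominated by $\mathrm{Bin}(j,b')$. This is trivial for $j=0$, and otherwise we use induction on $i$. In the first case of the definition, pass to the $j$-deep section. In the second case, $y_1$ has no neighbour among the indicated $x_1$ with probability below $b'$. Choose an indicated $x_1$, adjacent to $y_1$ if possible, and continue in $X_{x_1}$ with $y_2,\dots,y_j$.

Every $X\subseteq L^k$ of measure at least $(a'')^k$ is $r$-deep. So the tuples with no neighbour in $X$ have measure below $\varepsilon$. □

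**Proposition 3** *For every integer $K\ge2$ there is a rational $c\in(0,1)$ such that $\mathrm{Gap}(c,c;c^K,c^K)$ is NP-hard.*

*Proof* Put $\varepsilon=2^{-K-1}$. Apply Lemma 6 to the problem of Lemma 5, with $a''$ strictly between its two constants, and exchange the sides. This shows that $\mathrm{Gap}(1-\varepsilon,b;\varepsilon,b')$ is NP-hard for some constants $0<b'<b$.

A second application, with $a''=2\varepsilon$, gives $\mathrm{Gap}((1-\varepsilon)^k,1-\varepsilon;(2\varepsilon)^k,\varepsilon)$.

Finally replace the right side by its $k$th power, joining a tuple to all neighbours of its entries. A set of tuples of measure at least $\varepsilon^k$ has a projection of measure at least $\varepsilon$. We obtain $\mathrm{Gap}((1-\varepsilon)^k,(1-\varepsilon)^k;(2\varepsilon)^k,\varepsilon^k)$, and $c=2^{-k}$ has the required property. □

## 5 Complexity of an optimal cover by dense triclusters

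### 5.1 The approximation ratio

**Theorem 1** *Fix $0<\beta<2$, $0<\varepsilon\le(2-\beta)/3$ and $0<\alpha\le1$. Let $\rho$ be an admissible threshold with $\rho(n)\ge n^{-\beta}$ for large $n$. The following promise problem is NP-hard under randomized polynomial-time reductions with bounded error.*

*Instance: A triadic context $\mathbb K$ of size $n$.*

*Question: Which of the following holds?*

- *(Yes) The relation is covered by at most $n^\varepsilon$ triclusters, each $\rho$-dense and with all sides of size at least $n^{1-\varepsilon}$.*
- *(No) $\mathrm{opt}_\alpha(\mathbb K,(1-n^{-\varepsilon})\rho)\ge\rho n^{2-\varepsilon}$.*

*Proof* Put $K=\lceil24/\varepsilon\rceil$ and take an instance of the problem in Proposition 3, with $N$ vertices in total. By replicating all vertices we may assume that $N$ is large. Put $n=N^K$, and let $t$ be the least integer with $c^t\le1/N$. Then $c^t\ge c/N$ and $c^{Kt}\le1/n$.

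As in the randomized graph product of Berman and Schnitger (1992), give each element of each mode $t$ left labels from $L$ and $t$ right labels from $R$, all uniform and independent. Two elements of different modes *clash* if a left label of one is adjacent to a right label of the other. A cell is *clean* if no two of its elements clash.

Put $\theta=1/(10N^2)$ and
$$p=\begin{cases}(1+2\theta)\rho&\text{on clean cells},\\ \rho/2&\text{on all other cells}.\end{cases}$$
For large $N$ we have $p\le1$, because $\rho\le\rho_0<1$. Draw $\mathbb K$ from $p$. We apply Lemma 1 with $v=2000N^4n/\rho$. Since $\rho n^2\ge n^{3\varepsilon}\ge N^{72}$, we have $v=o(n^3/N^6)$.

*Suppose that the graph has a $(c,c)$-hole.* An element has all its labels in the hole with probability at least $c^{2t}\ge c^2/N^2$. With high probability each mode has $m=\lfloor c^2n/(2N^2)\rfloor$ such elements. They span a tricluster $X\times Y\times Z$ of clean cells.

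Split each mode into $O(N^4)$ blocks of size at most $\theta m/4$. For every choice of blocks $X',Y',Z'$ form
$$T=(X\cup X')\times(Y\cup Y')\times(Z\cup Z').$$
These $O(N^{12})\le n^\varepsilon$ triclusters cover all cells. Their sides have size at least $m\ge n^{1-\varepsilon}$, and their volumes are at least $m^3\ge v$. Moreover,
$$p(T)\ge(1+2\theta)(1+\theta/4)^{-3}\rho\ge(1+\theta)\rho.$$
By Lemma 1(a) they are all $\rho$-dense.

*Suppose that the graph has no $(c^K,c^K)$-hole.* Fix a mode and a subset of $L$ of measure below $c^K$. The probability that some $N$ elements of the mode have all their left labels in this subset is at most $\binom nNn^{-N}\le1/N!$. The same holds for $R$. So, except with probability $6\cdot2^N/N!$, the labels of any $N$ elements of one mode occupy measure at least $c^K$ in both $L$ and $R$.

It follows that any two $N$-element sets in different modes contain a clashing pair. By averaging, at least a fraction $N^{-2}$ of the pairs clash between any two such sets of size at least $N$.

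A tricluster $T$ with $|T|\ge v\ge N^2n$ has two sides of size at least $N$. At least a fraction $10\theta$ of its cells is therefore not clean, and
$$p(T)\le(1+2\theta-5\theta)\rho=(1-3\theta)\rho.$$
Lemma 1(b) gives
$$\mathrm{opt}_\alpha(\mathbb K,(1-\theta)\rho)\ge\frac{\alpha\rho n^2}{36000N^4}\ge\rho n^{2-\varepsilon}.$$
Since $\theta\ge n^{-\varepsilon}$, the second alternative holds. □

**Corollary 1** *Let $\rho$ and $\alpha$ be as in Theorem 1, let $\varepsilon>0$, and assume NP ⊄ BPP.*

*(a) No polynomial-time algorithm approximates $\mathrm{opt}_\alpha(\mathbb K,\rho)$ within the factor $\rho n^{2-\varepsilon}$.*

*(b) No polynomial-time algorithm always outputs a list of $\rho$-dense triclusters that contains a cover of size at most $\rho n^{2-\varepsilon}\,\mathrm{opt}_1(\mathbb K,\rho)$.*

*Proof* Apply Theorem 1 with $\min(\varepsilon,2-\beta)/3$ in place of $\varepsilon$. The two alternatives differ by a factor of at least $\rho n^{2-2\varepsilon/3}$, which gives (a). Greedy selection from a list loses a factor of at most $1+3\ln n$, which gives (b). □

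By Proposition 1, these bounds are optimal up to the factor $O(n^\varepsilon)$.

### 5.2 Contexts covered by four triclusters

At density one a bounded optimum is easy to compute. If $k$ triclusters of density one cover $I$, each mode has at most $2^k$ different slices. Merging equal slices preserves the optimum and leaves a context of bounded size. We now show that thresholds below one behave differently.

The *randomized Exponential Time Hypothesis* excludes bounded-error algorithms with running time $2^{o(m)}$ for 3-SAT with $m$ variables. By the sparsification lemma, one may restrict it to formulas with $O(m)$ clauses (Impagliazzo et al. 2001). We use the following reduction (Barak et al. 2012, Sect. 9 of the full version), with its gap parameter set to $m$.

**Fact 2** *From a 3-CNF formula with $m$ variables and $O(m)$ clauses one can compute, in time polynomial in $N$, an $N\times N$ matrix $A$ and a number $a>0$, where $\log N\le\sqrt m\,(\log m)^{O(1)}$. The norm $\|A\|_{2\to4}=\max_{\|u\|_2=1}\|Au\|_4$ is at least $a$ if the formula is satisfiable, and at most $a/m$ otherwise.*

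**Theorem 2** *Fix $0<\varepsilon<1/2$, $0<\alpha\le1$ and an admissible threshold with $\rho(n)\ge1/n$ for large $n$. Under the randomized Exponential Time Hypothesis, the following promise problem has no polynomial-time algorithm.*

*Instance: A triadic context $\mathbb K$ of size $n$.*

*Question: Which of the following holds?*

- *(Yes) $\mathrm{opt}_1(\mathbb K,\rho)\le4$, and also $\mathrm{opt}_\alpha(\mathbb K,\rho)=1$ if $\alpha<1$.*
- *(No) $\mathrm{opt}_\alpha(\mathbb K,\rho)\ge n\cdot2^{-(\log n)^{1/2+\varepsilon}}$.*

*Proof* Apply Fact 2 and define the trilinear form
$$\Phi(u,u',u'')=a^{-2}\sum_i(Au)_i(Au')_i\,u''_i.$$
By Cauchy–Schwarz, its maximum $\|\Phi\|$ over unit vectors equals $a^{-2}\|A\|_{2\to4}^2$. Thus $\|\Phi\|\ge1$ for a satisfiable formula, and $\|\Phi\|\le m^{-2}$ otherwise. If a coefficient of $\Phi$ exceeds 1 in absolute value, the formula is satisfiable and we are done. Otherwise $|\Phi|\le N^3$ on sign vectors.

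Fix an integer $J\ge4$, with $J\ge14/(1-\alpha)$ if $\alpha<1$. Put $h=2^{\lfloor m/\log m\rfloor}$ and $n=2Jh$. Independently for each mode, draw $h$ uniform vectors $e_1,\dots,e_h\in\{\pm1\}^N$. The elements of the mode are the triples $x=(j,i,\sigma)\in[J]\times[h]\times\{\pm1\}$. Such an element lies in *copy* $j$ and carries the vector $e(x)=\sigma e_i$. Write $e(X)$ for the mean vector of a set $X$.

Put $b=(4J)^{-3}/2$, $\eta=(1-\rho_0)/(4N^3)$ and
$$p(x,y,z)=\rho\Bigl(1+\eta\bigl(\Phi(e(x),e(y),e(z))-b\bigr)\Bigr).$$
These numbers lie in $[\rho/2,\min(1,2\rho)]$. By trilinearity, $p(X\times Y\times Z)$ is given by the same formula with $e(X),e(Y),e(Z)$.

Draw $\mathbb K$ from $p$. We apply Lemma 1 with $\theta=\eta b/4$ and $v=20n^2/\theta^2$. Note that $v=O(N^6n^2)=o(n^3)$.

*Suppose that the formula is satisfiable.* For a fixed vector $w$, Khintchine's inequality gives $\mathbb E|\langle e_i,w\rangle|\ge\|w\|_2/\sqrt3$. By Chebyshev's inequality, with high probability there are signs $\sigma_i$ such that $s=h^{-1}\sum_i\sigma_ie_i$ satisfies $\langle s,w\rangle\ge\|w\|_2/2$.

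Start with unit vectors at which $\Phi\ge1$, and replace them one at a time by such signed means from the three modes. At each step the relevant vector $w$ is independent of the sample for the current mode. We obtain $s,s',s''$ with $\Phi(s,s',s'')\ge1/8$.

For $j=1,\dots,4$, obtain $T_j$ by deleting from each mode the elements $(j,i,-\sigma_i)$, $i\le h$, using the signs chosen for that mode. The vectors of a whole mode sum to zero. So the sides of $T_j$ have mean vectors $s,s',s''$ divided by $2J-1$, and $\Phi$ is at least $2b$ on them. Hence $p(T_j)\ge(1+4\theta)\rho$, and $T_j$ is $\rho$-dense by Lemma 1(a).

The three elements of a cell lie in at most three copies, so $T_1,\dots,T_4$ cover every cell. The complement of $T_1$ is the union of three triclusters of volume $n^3/(2J)$. By Lemma 1(a), each has density at most $9\rho/4$, while $|I|\ge\rho n^3/4$. Thus $T_1$ alone misses at most a fraction $14/J$ of $I$.

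*Suppose that the formula is unsatisfiable.* Let $X$ be a set of $k\ge N$ elements of one mode. Then $k\,e(X)=\sum_i k_ie_i$ with $|k_i|\le J$ and $\sum_i|k_i|\le k$, so $\sum_i k_i^2\le Jk$. For a fixed unit vector $u$, Hoeffding's inequality gives
$$\Pr\bigl[\langle e(X),u\rangle\ge\sqrt{8J\ln n}\,\bigr]\le n^{-4k}.$$
There are at most $n^k$ such sets, and the unit sphere has a $\frac12$-net with at most $5^N\le n^k$ points. With high probability, therefore, $\|e(X)\|_2\le2\sqrt{8J\ln n}$ for all sets of size at least $N$ in all three modes.

A tricluster $T$ of volume at least $v\ge Nn^2$ has all sides of size at least $N$. The value of $\Phi$ on their means is at most $m^{-2}\cdot O((\ln n)^{3/2})\le b/4$. Hence $p(T)\le(1-3\theta)\rho$, and Lemma 1(b) gives $\mathrm{opt}_\alpha(\mathbb K,\rho)=\Omega(n/N^6)$. Since
$$\log N\le\sqrt{\log n}\,(\log\log n)^{O(1)},$$
the second alternative holds for large $m$.

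The construction takes time $n^{O(1)}=2^{o(m)}$. A polynomial-time algorithm for the promise problem would thus contradict the hypothesis. □

## 6 Conclusion

Selection from a given list of triclusters is NP-complete but can be approximated within a logarithmic factor. The underlying covering problem is much harder. For thresholds between $n^{-\beta}$, with $\beta<2$, and a constant below one, the block partition of Proposition 1 is optimal in the worst case up to a factor $n^\varepsilon$, unless NP ⊆ BPP. Under the randomized Exponential Time Hypothesis, a nearly linear loss remains for thresholds from $1/n$ up to such a constant, even when four triclusters suffice.

Several questions remain open:

- whether the two reductions can be made deterministic;
- what ratio is attainable when the optimum is bounded by a constant;
- what ratio is attainable when the output may be less dense than the optimum by a constant factor, since Theorem 1 allows only a relative loss of $n^{-\varepsilon}$.
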